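\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,algorithm,algorithmic,natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Lin}{\mathcal{L}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\vy}{\bm{y}}
\newcommand{\vz}{\bm{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\opt}{\operatorname{Min}}
\newcommand{\Round}{\operatorname{Round}}

\title{Faster Probabilistic Explanations for Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

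\begin{document}
\maketitle

\begin{abstract}
Formal XAI asks for explanations whose correctness and size can be proved. A $\delta$-sufficient reason ($\delta$-SR) for a decision $\M(\vx)$ is a set of features of $\vx$ that preserves the decision with probability at least $\delta$ when the other features are drawn uniformly at random. Finding a smallest one is $\#\mathrm{P}$-hard even for linear models. Subercaseaux, Arenas and Meel showed that if $\delta$ may be perturbed by $\eps$, then the problem can be solved for linear models of dimension $d$ in time $\Ot(d/(\eps^2\gamma^2))$, with failure probability $\gamma$. Recent algorithms for counting knapsack solutions lower the dependence on $\eps$ to almost linear in $1/\eps$. We make it sublinear, with an algorithm that runs in time $\Ot(d+\eps^{-2/3})\cdot\log(2/\gamma)$ for arbitrary weights. We also show that $\delta$ need not be perturbed if one extra feature is allowed: a $\delta$-SR within one feature of the minimum can be found in deterministic polynomial time.
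\end{abstract}

\section{Introduction}

A person affected by the decision of a classifier may want to know which parts of their data were responsible for it. Formal XAI gives this question a precise answer through \emph{sufficient reasons}~\citep{DH20}, which are sets of features whose values force the decision.

\begin{example}\label{ex:intro}
Let $\M(\vx)=1$ exactly when $4x_1+2x_2+2x_3+x_4\ge5$, and let $\vx=(1,1,1,1)$. The values $x_1=x_2=1$ force the decision $\M(\vx)=1$, and no single feature does.
\end{example}

Let us fix some notation. A \emph{model} is a function $\M\colon\{0,1\}^d\to\{0,1\}$, and its inputs are \emph{instances}. A \emph{partial instance} is a vector $\vy\in\{0,1,\bot\}^d$, where $\bot$ marks an undefined feature, and its \emph{size} is the number of defined features. We write $\vy\subseteq\vx$, and call the instance $\vx$ a \emph{completion} of $\vy$, when the two agree on every feature defined in $\vy$. Thus $\vy\subseteq\vx$ is a sufficient reason for $\vx$ if all its completions are classified like $\vx$.

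Sufficient reasons can be too long to read, because they must rule out even very unlikely completions. Their probabilistic version can be much shorter, but is harder to compute. \citet{SAM25} gave an efficient approximation algorithm for it over linear models, and asked for a better dependence on the accuracy and on the failure probability. Theorem~\ref{thm:main} provides one. Theorem~\ref{thm:size} gives a second guarantee, in which the probability is kept and the size is approximated.

\section{Probabilistic Sufficient Reasons}

Let $\U(\vy)$ be the uniform distribution over the completions of $\vy$.

\begin{definition}[\citealp{WMHK21}]
Let $\delta\in[0,1]$. A partial instance $\vy\subseteq\vx$ is a \emph{$\delta$-SR} for $\vx$ under $\M$ if
$\Pr_{\vz\sim\U(\vy)}[\M(\vz)=\M(\vx)]\ge\delta$.
The least size of a $\delta$-SR is denoted by $\opt(\M,\vx,\delta)$, and a $\delta$-SR of that size is \emph{minimum}.
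\end{definition}

\begin{definition}
A \emph{linear model} $\Lin=(\vw,t)$ has weights $\vw\in\mathbb{Q}^d$ and a threshold $t\in\mathbb{Q}$. It outputs $\Lin(\vx)=1$ if $\vw\cdot\vx\ge t$, and $0$ otherwise.
\end{definition}

In Example~\ref{ex:intro}, the model is linear and accepts half of all instances. Seven of the eight completions of $(1,\bot,\bot,\bot)$ are accepted, so this is a minimum $\delta$-SR for every $\delta\in(1/2,7/8]$.

\section{Approximating \texorpdfstring{$\delta$}{delta}-Sufficient Reasons}

We first recall what is known. Computing minimum $\delta$-SRs is $\mathrm{NP}^{\mathrm{PP}}$-hard for neural networks~\citep{WMHK21}. For decision trees it is NP-hard~\citep{ABRS22} and also hard to approximate~\citep{Koz23}. For linear models the case $\delta=1$ is easy~\citep{BMPS20}, while the general case is $\#\mathrm{P}$-hard~\citep[Proposition~1]{SAM25}. This last result led to the following relaxation.

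\subsection{A Faster Algorithm for \texorpdfstring{$(\delta,\eps)$}{(delta, epsilon)}-min-SR}

\begin{definition}[\citealp{SAM25}]
A \emph{$(\delta,\eps)$-min-SR} is a partial instance that is a minimum $\delta^\star$-SR for some $\delta^\star\in[\delta-\eps,\delta+\eps]$.
\end{definition}

The main theorem of \citet{SAM25} computes such an explanation for a linear model, with probability $1-\gamma$, in time $\Ot(d/(\eps^2\gamma^2))$. Their algorithm is a binary search whose steps estimate acceptance probabilities by sampling. Each step is an instance of $\#\textsc{Knapsack}$, so one can use an approximation scheme for that problem instead (see the proof of Theorem~\ref{thm:main}). Deterministic schemes go back to \citet{GKMSVV11}, and \citet{JPS26a} reach time $\Ot(d^{2.4}\eps^{-1.4})$. With randomness, \citet{JPS26b} reach $\Ot(d\eps^{-2})$, and \citet{CMMZ26} reach $O_\eta(d+\eps^{-1-\eta})$ for every fixed $\eta>0$. Our main result improves on the bounds that follow from these schemes (Table~\ref{tab:bounds}).

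\begin{theorem}\label{thm:main}
Given a linear model $\Lin$ of dimension $d$, an instance $\vx$, and $\delta,\eps,\gamma\in(0,1)$, one can compute in worst-case time
\[
\Ot\big(d+\eps^{-2/3}\big)\cdot\log(2/\gamma)
\]
a partial instance that, with probability at least $1-\gamma$, is a minimum $\delta^\star$-SR for some $\delta^\star\in[\delta,\delta+\eps]$. In particular, it is then both a $\delta$-SR and a $(\delta,\eps)$-min-SR.
\end{theorem}

\begin{table}[t]
\centering
\caption{Time to compute a $(\delta,\eps)$-min-SR for a linear model.}\label{tab:bounds}
\begin{tabular}{ll}
\toprule
\citet{SAM25} & $\Ot(d\,\eps^{-2}\gamma^{-2})$\\
Using \citet{JPS26a}, deterministic & $\Ot(d^{2.4}\eps^{-1.4})$\\
Using \citet{CMMZ26} & $\Ot_\eta(d+\eps^{-1-\eta})\cdot\log(2/\gamma)$\\
Theorem~\ref{thm:main} & $\Ot(d+\eps^{-2/3})\cdot\log(2/\gamma)$\\
\bottomrule
\end{tabular}
\end{table}

In our bounds, $\Ot$ hides a fixed power of $\log(2d/\eps)$, and no dependence on the magnitude of the weights. Arithmetic operations on the input numbers, including rounding, have unit cost. For $b$-bit integer weights and threshold, the numbers derived from them have $O(b)+\Ot(1)$ bits, so the bounds also hold on a word RAM whose words fit the input numbers.

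The time in Theorem~\ref{thm:main} is nearly linear in $d$ for all $\eps\ge d^{-3/2}$. The next observation shows that an exponent below $1/2$ would improve on the $2^{n/2}$ meet-in-the-middle algorithm for exact counting~\citep{HS74}.\footnote{Statements not followed by a proof or attributed to earlier work are proved in the appendix, except for Theorems~\ref{thm:main} and~\ref{thm:estimate}, which are proved later in this section.}

\begin{proposition}\label{prop:lower}
If $(\delta,\eps)$-min-SRs for linear models can be computed with probability $2/3$ in time $\eps^{-c}$ times a polynomial in the input length, then $\#\textsc{Knapsack}$ with $n$ items can be solved exactly in randomized time $2^{cn}$ times a polynomial.
\end{proposition}

The proof of Theorem~\ref{thm:main} has two parts: (i) a new estimator for the acceptance probability of a linear model, and (ii) the greedy choice of features of \citet{SAM25}, with a different analysis of the binary search.

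\subsection{Estimating the Probability of Acceptance}

\begin{theorem}\label{thm:estimate}
Given a linear model $(\vw,t)$ of dimension $n$ and $\eps\in(0,1)$, one can estimate $\Pr_{\vz\in\{0,1\}^n}[\vw\cdot\vz\ge t]$ to additive error $\eps$, with probability at least $2/3$, in worst-case time $\Ot(n+\eps^{-2/3})$.
\end{theorem}

Let us describe the idea. We split the features into a few batches, and view $\vw\cdot\vz$ as a random walk with one step per batch. To estimate the probability that the walk ends at a given point, we send a unit of mass backwards from that point. Call a state \emph{heavy} if the forward walk is there with probability at least about $1/m$. We compute the mass that enters heavy states almost exactly, and represent the rest by $m$ samples. A sample has weight about $1/m$ and sits at a state of probability below $1/m$, so the variance of one step is about $m\cdot m^{-4}=m^{-3}$. Hence $m$ of order $\eps^{-2/3}$ suffices, up to logarithms. The difficulty is the exact part, which involves about $m^2$ pairs of states. We show that for suitable random batches it is a convolution concentrated on $\Ot(m)$ points, whatever the weights are.

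Several ingredients have precedents. The rate $m^{-3/2}$ is familiar from the integration of monotone functions~\citep{Nov92}. Treating important states exactly and sampling the others is the idea of semistochastic and bidirectional estimators~\citep{PHCNU12,BL15}. \citet{CMMZ26} also shorten weights by lattice reduction, telescope the threshold over dyadic scales, and evaluate characteristic functions through an entire function; Lemmas~\ref{lem:short}, \ref{lem:points} and~\ref{lem:tools}(c) are versions of these steps. The sampler in Lemma~\ref{lem:tools}(a) is the one used by \citet{JPS26b}. The new steps are Lemmas~\ref{lem:batches} and~\ref{lem:conv}, and their use in Lemma~\ref{lem:variance}.

\paragraph{Short weights.}
We first remove the dependence on the magnitude of the weights.

\begin{lemma}\label{lem:short}
In time $\Ot(n)$ one can compute a linear model whose weights and threshold are integers of $O(\log^3(2n/\eps))$ bits, and which disagrees with $(\vw,t)$ on at most an $\eps/4$ fraction of $\{0,1\}^n$.
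\end{lemma}

From now on, $(\vw,t)$ is this new model. Let $W=1+|t|+\sum_i|w_i|$. Let $L$ be the least power of two that is at least $\log_2(nW/\eps)$ and at least a sufficiently large absolute constant, so that $L=\Ot(1)$. By adding features of weight zero, assume that $n$ is a power of two with $L^2\le n\le2^L$. Set
\[
m=\big\lceil L^{19}\eps^{-2/3}\big\rceil .
\]
For uniform $\vz$ and $B\subseteq[n]=\{1,\dots,n\}$, write $X_B=\sum_{i\in B}w_iz_i$ and $X=X_{[n]}$.

A quantity is \emph{negligible}, written $\mathrm{negl}$, if its absolute value is $O(e^{-cL^2})$ for an absolute constant $c>0$. We write $a\approx b$ if $a-b$ is negligible. Multiplying by $2^{O(L)}$ preserves negligibility, and $m=2^{O(L)}$. The algorithm stores numbers with $L^{O(1)}$ bits. It makes $2^{O(L)}$ random draws, each of which can be implemented with negligible error in total variation, so we analyze the draws as if they were exact.

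\paragraph{Batches.}
We want the typical variations of each batch to be shifts that barely affect the sum of the earlier batches. This is a form of almost-periodicity, in the spirit of \citet{CS10}. One weight per batch may be an exception.

\begin{definition}\label{def:absorbed}
Let $B_1,\dots,B_r$ be a partition of $[n]$ into possibly empty \emph{batches}, and let $U_j=X_{B_1\cup\dots\cup B_{j-1}}$. The batch $B_j$ is \emph{absorbed} if there are a finite set $P\subseteq\Z$ and an integer $w^\star$ such that
\begin{enumerate}
\item[(i)] $\Pr[X_{B_j}\in P+\{0,w^\star\}]\approx1$, and
\item[(ii)] $\Pr[U_j\in T+y]\ge\frac13\Pr[U_j\in T]-\mathrm{negl}$ for all $y\in P-P$ and $T\subseteq\mathbb{R}$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:batches}
In time $\Ot(n)$ one can draw a partition into $r\le L^{19}$ batches such that, with probability at least $1-5/L$, every batch is absorbed.
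\end{lemma}

The reason is that $X$ has entropy at most $L$, so only a few features can noticeably change the distribution of the sum of their predecessors.

\paragraph{From thresholds to points.}
Let $\varphi_a$ be the density of the normal distribution $N(0,a^2)$, and let $\Phi$ be the standard normal distribution function. For $x\in\mathbb{R}$, let $\Round(x)$ be a random integer $k$ with $|k-x|\le L^2$, drawn with probability proportional to $\varphi_L(k-x)$. A \emph{scale} is a number $h\in\{2^{-L},2^{-L+1},\dots,2^{L-1}\}$. At scale $h$, define the independent variables
\[
Y_j=\Round(X_{B_j}/h),\qquad j\in[r].
\]
Let $\beta_j$ be the law of $Y_j$, and let $\mu_j$ be the law of $Y_1+\dots+Y_j$. In particular, $\mu_0$ is the point mass at $0$. We write $\mu_j^h$ when the scale matters.

\begin{lemma}\label{lem:points}
Let $\sigma=L\sqrt r$, $\theta_h=(t-\frac12)/h$, and $\psi(u)=\Phi(u/\sigma)-\Phi\big(u/(\sqrt7\sigma)\big)$. Then
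\[
\bigg|\Pr[X\ge t]-\frac12-\sum_{h}\ \sum_{k\in\Z,\ |k-\theta_h|\le\sigma L}\psi(k-\theta_h)\,\mu_r^h(k)\bigg|\le\frac\eps4 .
\]
\end{lemma}

This sum has $\Ot(1)$ terms, so it remains to estimate a single value $\mu_r(k)$ at a fixed scale. We use three subroutines.

\begin{lemma}\label{lem:tools}
Fix a scale and an index $j\in[r]$.
\begin{enumerate}
\item[(a)] In time $\Ot(n+m)$ one can draw $200m$ pairwise independent samples from $\beta_j$.
\item[(b)] In time $\Ot(n+m)$ one can compute a set $H$ of at most $4m$ integers such that, except with negligible probability,
\begin{equation}\label{eq:heavy}
\{b:\mu_{j-1}(b)\ge1/m\}\subseteq H\subseteq\{b:\mu_{j-1}(b)\ge1/(4m)\}.
\end{equation}
\item[(c)] Given a positive integer $p\le2^{O(L)}$, one can compute the law of $Y_j\bmod p$ with negligible error in time $\Ot(n+p)$.
\end{enumerate}
\end{lemma}

\paragraph{The exact part.}
For a finitely supported $f\colon\Z\to\mathbb{R}$, define the backward step
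\[
(T_jf)(b)=\sum_a f(a)\,\beta_j(a-b).
\]
If $f$ is a distribution, then $T_jf$ is the law of $a-Y_j$ for an independent $a\sim f$. Since $\mu_j$ is the convolution $\mu_{j-1}*\beta_j$, we have
\begin{equation}\label{eq:adjoint}
\langle T_jf,\mu_{j-1}\rangle=\langle f,\mu_j\rangle .
\end{equation}
We write $\one_H$ for the indicator function of $H$.

\begin{lemma}\label{lem:conv}
Let $H$ be a set returned by Lemma~\ref{lem:tools}(b), and let $f$ be a distribution on at most $5m$ integers of $O(L)$ bits. In time $\Ot(n+m)$ one can compute a function $g\ge0$ supported on $H$ with the following property. If $B_j$ is absorbed and \eqref{eq:heavy} holds, then $\|g-\one_H\cdot T_jf\|_1\le m^{-3}$ except with negligible probability.
\end{lemma}

\begin{proof}
Take $P$ and $w^\star$ from Definition~\ref{def:absorbed}. Let $Q$ be the set of integers within distance $L^2$ of $(P+\{0,w^\star\})/h$, so that $\beta_j(Q)\approx1$. These sets are used only in the analysis. With $D=rL^2$, we claim that
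\begin{equation}\label{eq:sumset}
|H+Q|\le|H+Q-Q|\le K:=39(6D+1)m .
\end{equation}
The first inequality holds because $Q$ is nonempty. For the second, note that $Y_1+\dots+Y_{j-1}$ is always within $D$ of $U_j/h$. Thus every $b\in H$ satisfies $\Pr[|U_j/h-b|\le D]\ge1/(4m)$. By property~(ii),
\[
\Pr\big[|U_j/h-b-y/h|\le D\big]\ge\frac1{13m}\qquad\text{for all }b\in H,\ y\in P-P .
\]
Each $b'\in H+Q-Q$ is within $2D$ of $b+(y+cw^\star)/h$ for some such $b,y$ and some $c\in\{-1,0,1\}$. For this $c$,
\[
\Pr\big[|(U_j+cw^\star)/h-b'|\le3D\big]\ge\frac1{13m}.
\]
For each fixed $c$, the left side sums to at most $6D+1$ over all $b'\in\Z$. This proves \eqref{eq:sumset}.

Next we evaluate convolutions by the count-min method~\citep{CM05}. Let $\alpha\colon\Z\to[0,1]$ have $O(m)$ nonzero entries, and let $F$ be $\alpha*\beta_j$ or $T_j\alpha$. Suppose that $F$ has negligible mass outside an unknown subset $A$ of its support, with $|A|\le K$. Draw $p$ uniformly among the first $KL^2$ primes, all of which are $\Ot(m)$. Lemma~\ref{lem:tools}(c) and a cyclic convolution give all the values
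\[
F_p(a)=\sum_{a'\equiv a\ (\mathrm{mod}\ p)}F(a')\ \ge\ F(a)
\]
with negligible error, in time $\Ot(n+m)$. The integers involved have $O(L)$ bits, so a nonzero difference of two of them has $O(L)$ prime factors. Hence a given $a$ is congruent to an element of $A\setminus\{a\}$ with probability $O(1/L)\le1/2$. When this does not happen, $F_p(a)\approx F(a)$. Taking the minimum over $L^2$ independent primes therefore evaluates $F$ at any $O(m)$ given points, with negligible error and negligible failure probability.

We apply this twice. The function $F_1=\one_H*\beta_j$ satisfies $F_1(a)=\Pr[a-Y_j\in H]$ and has negligible mass outside $H+Q$. Evaluate it on the support of $f$, and let $N$ be the set of points where the computed value exceeds $m^{-4}$. Then $N\subseteq H+Q$, and $F_1\le2m^{-4}$ on the rest of the support of $f$. Consequently $F_2=T_j(\one_N\cdot f)$ has negligible mass outside $H+Q-Q$. Evaluate it on $H$, and let $g$ be the positive part of the result. We obtain
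\[
\|g-\one_H\cdot T_jf\|_1\le\sum_{a\notin N}f(a)F_1(a)+\mathrm{negl}\le2m^{-4}+\mathrm{negl}\le m^{-3}.\qedhere
\]
\end{proof}

\begin{algorithm}[t]
\caption{PointEstimation}\label{alg:point}
\textbf{Input}: The batches, a scale $h$, and an integer $k$ of $O(L)$ bits.\\
\textbf{Output}: An estimate of $\mu_r(k)$.
\begin{algorithmic}[1]
\STATE $f_r\gets\one_{\{k\}}$
\FOR{$j=r,r-1,\dots,1$}
\STATE $M_j\gets\|f_j\|_1$; \textbf{if} $M_j=0$ \textbf{then return} $0$
\STATE $f\gets f_j/M_j$
\STATE compute $H$ by Lemma~\ref{lem:tools}(b), and then $g$ by Lemma~\ref{lem:conv}
\STATE draw independent $a_1,\dots,a_m\sim f$
\STATE draw pairwise independent $y_1,\dots,y_m\sim\beta_j$, and set $b_u\gets a_u-y_u$ for $u\in[m]$
\STATE $f_{j-1}\gets M_j\big(g+\frac1m\sum_{u:\,b_u\notin H}\one_{\{b_u\}}\big)$
\ENDFOR
\RETURN $f_0(0)$
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:variance}
Algorithm~\ref{alg:point} runs in time $\Ot(n+m)$. If all batches are absorbed, then its output agrees, except with negligible probability, with a random variable $Z$ such that $\E[(Z-\mu_r(k))^2]\le36r/m^3$.
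\end{lemma}

\begin{proof}
Each $f_j$ is supported on at most $4m+m$ integers of $O(L)$ bits. As $r=\Ot(1)$, the time bound follows from Lemmas~\ref{lem:tools} and~\ref{lem:conv}.

Consider an idealized run in which any $H$ or $g$ that violates its guarantee is replaced by a correct one. It differs from the real run with negligible probability. Let $Z$ be its output, and put $Z_j=\langle f_j,\mu_j\rangle$, where all remaining vectors are zero if the run stops early. Then $Z_r=\mu_r(k)$ and $Z_0=Z$.

Condition on everything before the samples $a_u,y_u$ of iteration $j$ are drawn. The points $b_u$ are pairwise independent with law $T_jf$. By \eqref{eq:adjoint} we have $Z_{j-1}-Z_j=\eta_j+\xi_j$, where
\[
\eta_j=M_j\langle g-\one_H\cdot T_jf,\ \mu_{j-1}\rangle
\]
and $\xi_j$ is the difference between $\frac{M_j}m\sum_{u:\,b_u\notin H}\mu_{j-1}(b_u)$ and its conditional mean. We have $|\eta_j|\le M_jm^{-3}$. Since $\mu_{j-1}<1/m$ outside $H$, the conditional variance of $\xi_j$ is at most $M_j^2m^{-3}$.

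Under the same conditioning, $M_{j-1}/M_j$ has mean at most $1+m^{-3}$ and variance at most $1/m$. Thus $\E[M_{j-1}^2]\le(1+2/m)\E[M_j^2]$. As $M_r=1$ and $r\le m$, it follows that $\E[M_j^2]\le e^2$ for all $j$. The $\xi_j$ are martingale differences, hence orthogonal, and so
\[
\E[(Z_0-Z_r)^2]^{1/2}\le e\sqrt{r/m^3}+e\,r/m^3\le6\sqrt{r/m^3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:estimate}]
Apply Lemmas~\ref{lem:short} and~\ref{lem:batches}, and estimate each value $\mu_r^h(k)$ in Lemma~\ref{lem:points} by Algorithm~\ref{alg:point}. There are at most $2L(2\sigma L+1)\le5L^3\sqrt r$ terms, so the total time is $\Ot(n+m)=\Ot(n+\eps^{-2/3})$.

Suppose that all batches are absorbed. Since $|\psi|\le1$, Lemma~\ref{lem:variance} and the triangle inequality bound the root mean square error of the idealized sum by
\[
30L^3r\,m^{-3/2}\le30L^{22}L^{-57/2}\eps\le\eps/L .
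\]
This error exceeds $\eps/4$ with probability at most $16/L^2$. Lemmas~\ref{lem:short} and~\ref{lem:points} each add an error of $\eps/4$, and evaluating $\psi$ adds a negligible one. The total failure probability is at most $5/L+16/L^2+\mathrm{negl}<1/3$.
\end{proof}

\subsection{Feature Selection}

We return to the input $(\Lin,\vx)$ of Theorem~\ref{thm:main}. Following \citet{SAM25}, the \emph{score} of feature $i$ is $s_i=w_i(2x_i-1)(2\Lin(\vx)-1)$. Sort the features so that $s_1\ge\dots\ge s_d$. Let $\vy^{(k)}\subseteq\vx$ define exactly the first $k$ features, and let
\[
v_k=\Pr_{\vz\sim\U(\vy^{(k)})}[\Lin(\vz)=\Lin(\vx)].
\]

\begin{lemma}[{\citealp[Lemma~1]{SAM25}}]\label{lem:greedy}
We have $v_0\le v_1\le\dots\le v_d=1$, and $\opt(\Lin,\vx,\delta)$ is the least $k$ with $v_k\ge\delta$.
\end{lemma}

Their algorithm draws $\delta^\star$ at random so that it is unlikely to be close to the values $v_k$, which costs the factor $\gamma^{-2}$. We instead choose $\delta^\star$ in the analysis, after the search has ended. For this we need the sequence to increase strictly.

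Let $u_i\in\{0,1\}$ indicate that $z_i\ne x_i$, and let $\Delta=|\vw\cdot\vx-t|$. Then $\Lin(\vz)=\Lin(\vx)$ if and only if $\sum_is_iu_i\in\Gamma$, where $\Gamma=(-\infty,\Delta]$ if $\Lin(\vx)=1$ and $\Gamma=(-\infty,\Delta)$ otherwise. In both cases $0\in\Gamma$. With $S_k=\sum_{i>k}s_iu_i$ for independent uniform bits $u_i$, we get $v_k=\Pr[S_k\in\Gamma]$. Let $k_1$ be the least $k$ with $v_k=1$. It can be found in linear time, as it is the least $k$ with $\sum_{i>k}\max(s_i,0)\in\Gamma$.

\begin{lemma}\label{lem:strict}
If $0\le k<k_1$, then $s_{k+1}>0$ and
\[
v_{k+1}-v_k=\tfrac12\Pr[S_{k+1}\in\Gamma,\ S_{k+1}+s_{k+1}\notin\Gamma]>0 .
\]
\end{lemma}

\begin{proof}
The largest value of $S_k$ is a prefix sum of $s_{k+1},\dots,s_d$, and it lies outside $\Gamma$. Take the least $j>k$ with $s_{k+1}+\dots+s_j\notin\Gamma$. Then $s_{k+1}\ge s_j>0$, and the identity follows by conditioning on $u_{k+1}$. Moreover,
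$s_{k+2}+\dots+s_j\le s_{k+1}+\dots+s_{j-1}\in\Gamma$.
So the event occurs when $S_{k+1}=s_{k+2}+\dots+s_j$, which has positive probability.
\end{proof}

\begin{algorithm}[t]
\caption{FastLinearExplainer}\label{alg:explain}
\textbf{Input}: A linear model $\Lin$, an instance $\vx$, and $\delta,\eps,\gamma\in(0,1)$.\\
\textbf{Output}: A $(\delta,\eps)$-min-SR for $\vx$, with probability at least $1-\gamma$.
\begin{algorithmic}[1]
\STATE sort the features by score, and set $\mathrm{lo}\gets-1$ and $\mathrm{hi}\gets k_1$
\WHILE{$\mathrm{hi}-\mathrm{lo}>1$}
\STATE $k\gets\lfloor(\mathrm{lo}+\mathrm{hi})/2\rfloor$
\STATE $\widehat v\gets$ median of $\Theta(\log(2d/\gamma))$ estimates of $v_k$ from Theorem~\ref{thm:estimate}, with accuracy $\eps/2$
\STATE \textbf{if} $\widehat v\ge\delta+\eps/2$ \textbf{then} $\mathrm{hi}\gets k$ \textbf{else} $\mathrm{lo}\gets k$
\ENDWHILE
\RETURN $\vy^{(\mathrm{hi})}$
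\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run Algorithm~\ref{alg:explain}. Either $v_k$ or $1-v_k$ is the acceptance probability of a linear model on $d-k$ features, so Theorem~\ref{thm:estimate} applies. There are $O(\log(2d))$ iterations, which gives the time bound.

By Hoeffding's inequality and a union bound, with probability at least $1-\gamma$ every median is within $\eps/2$ of its target. In that case the loop maintains two invariants: $v_{\mathrm{hi}}\ge\delta$, and either $\mathrm{lo}=-1$ or $v_{\mathrm{lo}}<\delta+\eps$. Let $k$ be the final value of $\mathrm{hi}$, and put
\[
\delta^\star=\min\{v_k,\ \delta+\eps\}\in[\delta,\delta+\eps].
\]
Clearly $v_k\ge\delta^\star$. If $k>0$, then $v_{k-1}<\delta+\eps$ by the invariant and $v_{k-1}<v_k$ by Lemma~\ref{lem:strict}, so $v_{k-1}<\delta^\star$. By Lemma~\ref{lem:greedy}, $\vy^{(k)}$ is a minimum $\delta^\star$-SR.
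\end{proof}

\section{Approximating the Size of Explanations}

\citet[Proposition~2]{SAM25} show that replacing $\delta$ by $\delta+\eps$ can multiply the minimum size by almost $\sqrt d$. A $(\delta,\eps)$-min-SR may therefore be much larger than a minimum $\delta$-SR. Estimating the values $v_k$ to inverse polynomial accuracy does not prevent this, even with relative error.

\begin{example}
Let $\vw=(1,\dots,1,d)$, $t=d-1$ and $\vx=(1,\dots,1,0)$. Then $v_k=\frac12+2^{k-d}$ for $k<d$, so the first $d/2$ values are all exponentially close to $\frac12$.
\end{example}

Nevertheless, the size can be approximated to within one feature. Since the exact problem is $\#\mathrm{P}$-hard, this additive error is the best possible unless $\mathrm{P}=\mathrm{P}^{\#\mathrm{P}}$.

\begin{theorem}\label{thm:size}
Given a linear model $\Lin$, an instance $\vx$ and a rational $\delta\in[0,1]$, one can compute a $\delta$-SR of size at most $\opt(\Lin,\vx,\delta)+1$ in deterministic polynomial time.
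\end{theorem}

\begin{proof}
It suffices to compute a number $\widetilde v_k\in[v_k,v_{k+1}]$ for each $k<k_1$. Indeed, let $k$ be the least index with $\widetilde v_k\ge\delta$. Then $v_{k+1}\ge\delta$, and either $k=0$ or $v_{k-1}<\delta$. By Lemma~\ref{lem:greedy}, we can return $\vy^{(k+1)}$. If there is no such index, then $\vy^{(k_1)}$ is a minimum $\delta$-SR.

Clear denominators, and decrease $\Delta$ by one if $\Gamma$ is open, so that $\Gamma=(-\infty,\Delta]$ with $\Delta\ge0$. Fix $k<k_1$ and let $s=s_{k+1}>0$. Replace every score below $-ds$ by $-ds$. This changes neither $v_k$ nor $v_{k+1}$: if such a feature has $u_i=1$, then $S_k$ and $S_{k+1}$ are negative both before and after the replacement. Put
\[
\lambda=\frac{s}{2d},\qquad S=S_{k+1},\qquad A=\sum_{i>k+1}\lfloor s_i/\lambda\rfloor u_i .
\]
Then $\lambda A\le S\le\lambda A+s/2$, and all partial sums of $A$ are integers of absolute value at most $2d^3$. Hence $v_{k+1}=p_1+p_2$, where
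\[
p_1=\Pr[\lambda A\le\Delta-s/2],\qquad p_2=\Pr[\lambda A>\Delta-s/2,\ S\le\Delta].
\]
By Lemma~\ref{lem:strict}, $p_2\le\Pr[\Delta-s<S\le\Delta]=2(v_{k+1}-v_k)$. We can therefore take $\widetilde v_k=p_1+\widetilde p_2$ for any $\widetilde p_2\in[p_2/2,p_2]$.

We compute both terms by a sparsified dynamic program, as in \citet{GKMSVV11}. Process the features one at a time. For each value of the partial sum of $A$, keep the multiset of corresponding partial sums of $S$, with multiplicities written in binary. After adding a feature, each multiset is the union of an old multiset and a shift of an old multiset. We then compress it. In sorted order, mark the last position and all positions of the form $\lceil(1+\frac1{2d})^i\rceil$ with $i\ge0$, and raise each element to the value at the first marked position at or after it.

A multiset has at most $2^d$ elements, so compression leaves $O(d^2)$ distinct values and the program takes polynomial time. Cardinalities are preserved, which gives $p_1$ exactly. For every $\tau$, compression divides the number of elements that are at most $\tau$ by a factor between $1$ and $1+\frac1{2d}$. Such bounds are preserved by shifts and unions, so the accumulated factor is at most $(1+\frac1{2d})^d<2$. This gives $\widetilde p_2$.
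\end{proof}

\section{Conclusions and Future Work}

For linear models, a $(\delta,\eps)$-min-SR can be computed in time $\Ot(d+\eps^{-2/3})\cdot\log(2/\gamma)$, and a $\delta$-SR with at most one unnecessary feature can be computed in polynomial time. Three questions remain.

First, we do not know whether the exponent $2/3$ is optimal. Proposition~\ref{prop:lower} relates exponents below $1/2$ to faster exact counting, and the range between $1/2$ and $2/3$ is open.

Second, our improvement is asymptotic. The hidden logarithmic factors are large, and a practical implementation would need far fewer batches than our analysis uses.

Third, Theorem~\ref{thm:estimate} gives additive error. This is what $(\delta,\eps)$-min-SRs require, but the counting schemes cited above give relative error. A relative version of our bound would be useful when $\delta$ is extremely close to $1$.

\appendix
\section{Appendix}

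\subsection{Proposition~\ref{prop:lower}}

\begin{proof}
Let $a_1,\dots,a_n$ be the item sizes, let $C\ge0$ be the capacity, and let $N$ be the number of feasible subsets. Take $w_i=-a_i$, $t=-C$ and $\vx=(0,\dots,0)$. The empty partial instance preserves the decision with probability $N2^{-n}$. For $j\in[2^n]$, set $\delta=(j-\frac12)2^{-n}$ and $\eps=2^{-n-2}$. Every admissible $\delta^\star$ lies strictly between $(j-1)2^{-n}$ and $j2^{-n}$, so a $(\delta,\eps)$-min-SR is empty if and only if $N\ge j$. Binary search on $j$, with each answer amplified by majority vote, finds $N$.
\end{proof}

\subsection{Lemma~\ref{lem:short}}

Approximators with small weights were studied by \citet{Ser07}. To find one in nearly linear time, we truncate the decomposition of \citet{FT87}. Let $\|x\|$ be the distance from the real number $x$ to the nearest integer. We use the following result of \citet[Proposition~1.39]{LLL82}: given rationals $\alpha_1,\dots,\alpha_k$ and $\zeta\in(0,1)$, one can find in polynomial time an integer $q$ with $1\le q\le2^{k(k+1)/4}\zeta^{-k}$ and $\|q\alpha_i\|\le\zeta$ for all $i$.

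\begin{proof}[Proof of Lemma~\ref{lem:short}]
Let $a=(-t,w_1,\dots,w_n)$ and $\bar z=(1,z_1,\dots,z_n)$, indexed from $0$. We must preserve the sign of $a\cdot\bar z$ for most $\vz$. Put
\[
N=n+1,\qquad R=\lceil\log_2(4/\eps)\rceil,\qquad\zeta=\frac1{8NR},\qquad Q=2^{R^2}\zeta^{-R}.
\]
A \emph{round} takes a nonzero vector $a$, sets $\alpha=a/\max_i|a_i|$ and $J=\{0\}$, and repeats the following step at most $R$ times. Find $q\in[Q]$ with $\|q\alpha_i\|\le2\zeta$ for all $i\in J$, by applying the cited algorithm to the numbers $\alpha_i$, $i\in J$, rounded to multiples of $\zeta/Q$. If some index $i$ has $\|q\alpha_i\|>1/(2N)$, add one such index to $J$; it is necessarily new. The round ends in one of two ways.

\begin{itemize}
\item \textbf{(Exact round)} At some step there is no such index. Let $v$ be the integer vector nearest to $q\alpha$, and let $a'=q\alpha-v$. Since $|a'\cdot\bar z|\le1/2$, the sign of $a\cdot\bar z$ is that of $v\cdot\bar z$ when the latter is nonzero, and that of $a'\cdot\bar z$ otherwise. Choose as \emph{pivot} an index with $|\alpha_i|=1$. At the pivot, $v$ is nonzero and $a'$ is zero. The next round takes $a'$.

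\item \textbf{(Final round)} Indices $i_1,\dots,i_R\ne0$ were added, using multipliers $q_1,\dots,q_R$. If $c\in\{-1,0,1\}^R$ has its last nonzero entry in position $j$, then
\[
\Big\|q_j\sum_lc_l\alpha_{i_l}\Big\|>\frac1{2N}-2R\zeta=\frac1{4N},
\]
so $|\sum_lc_l\alpha_{i_l}|>1/(4NQ)$. Hence, once the other coordinates are fixed, at most one setting of $z_{i_1},\dots,z_{i_R}$ has $|\alpha\cdot\bar z|\le1/(8NQ)$. Let $v$ be an integer vector nearest to $4N^2Q\alpha$. This rounding changes the inner product with $\bar z$ by at most $N/2$. Thus $v\cdot\bar z$ and $a\cdot\bar z$ have the same sign, except with probability $2^{-R}$.
\end{itemize}

Stop after a final round, or when the current vector is zero, or after $R+1$ exact rounds. Let $v^{(1)},\dots,v^{(\ell)}$ be the integer vectors produced. Output $a^\star=\sum_jM^{\ell-j}v^{(j)}$, where $M=1+2\max_j\|v^{(j)}\|_1$ (and $a^\star=0$ if $\ell=0$). The sign of $a^\star\cdot\bar z$ is that of the first nonzero $v^{(j)}\cdot\bar z$, and is zero if there is none.

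Under the first two stopping rules, the error probability is therefore at most $2^{-R}$. Under the third, an error requires $v^{(j)}\cdot\bar z=0$ for all $j\le R+1$. A zero coordinate stays zero in later rounds, so $v^{(j)}$ is nonzero at its own pivot and zero at all earlier pivots. Given the other coordinates, these equations, read from last to first, determine all pivot coordinates. At least $R$ pivots differ from the index $0$, so the error probability is again at most $2^{-R}\le\eps/4$.

The entries of $a^\star$ have $O(R\log(NQ))=O(\log^3(2n/\eps))$ bits. There are $O(R^2)$ steps, each consisting of one scan of the vector and one lattice computation on $\Ot(1)$ bits. If $a$ is integral, we can store $(\max_i|a_i|)\,a'$ in place of $a'$. This vector is integral and has no larger maximum entry in absolute value, so the numbers do not grow from round to round.
\end{proof}

\subsection{Lemma~\ref{lem:batches}}

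\begin{proof}
Order the features uniformly at random. Each of the first $L^2$ features forms its own batch. For $u=1,2,4,\dots,n/(2L^2)$, \emph{phase $u$} consists of the features in positions $uL^2+1,\dots,2uL^2$. Split each phase into $L^{17}$ batches by giving its features independent uniform labels, and list the batches phase by phase. There are at most $L$ phases, so $r\le L^{19}$. Batches with at most one feature are absorbed, with $P=\{0\}$.

To analyze phase $u$, cut the first $uL^2$ positions into $L^2$ \emph{blocks} of $u$ positions each. Let $\kappa_c$ be the law of the weighted sum over block $c$, and define, for $y\in\Z$,
\[
\rho_u(y)^2=\frac1{L^2}\sum_{c=1}^{L^2}\sum_{a\in\Z}\Big(\sqrt{\kappa_c(a)}-\sqrt{\kappa_c(a+y)}\Big)^2 .
\]
Thus $\rho_u(y)$ is the Euclidean distance between a fixed vector and its translate by $y$. In particular, $\rho_u$ is even and subadditive. For a feature $i$ in phase $u$, put $\ell_i=\rho_u(w_i)^2$.

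\medskip\noindent\emph{Step 1: the values $\ell_i$ have a small sum.}
Let $J$ be any set of features. The bits $z_i$ are independent and $X_J$ takes at most $W$ values, so the mutual informations, in nats, satisfy
\[
\sum_{i\in J}\mathrm{I}(z_i;X_J)\le\mathrm{I}\big((z_i)_{i\in J};X_J\big)\le\ln W\le L .
\]
Let $\kappa$ be the law of $X_{J\setminus\{i\}}$, let $\kappa'$ be its translate by $w_i$, and let $\bar\kappa=(\kappa+\kappa')/2$. The standard bound $\mathrm{KL}(p\,\|\,q)\ge\|\sqrt p-\sqrt q\|_2^2$ and the triangle inequality give
\[
\mathrm{I}(z_i;X_J)=\tfrac12\mathrm{KL}(\kappa\,\|\,\bar\kappa)+\tfrac12\mathrm{KL}(\kappa'\,\|\,\bar\kappa)\ge\tfrac14\big\|\sqrt\kappa-\sqrt{\kappa'}\big\|_2^2 .
\]
Now let $J$ consist of one block and the feature $i$ in a fixed position of phase $u$. Given the set $J$, the feature $i$ is uniform in $J$. Averaging over the blocks yields $\E[\ell_i]\le4L/(u+1)$. Each phase thus contributes at most $4L^3$ to $\E[\sum_i\ell_i]$. By Markov's inequality, $\sum_i\ell_i\le L^5$ with probability at least $1-4/L$. Fix an order with this property.

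\medskip\noindent\emph{Step 2: large values are separated.}
The values $\ell_i$ do not depend on the labels. Over the choice of labels, the expectation of $\sum_B\sum_{i\ne i'\in B}\ell_i\ell_{i'}$ is at most $L^{10}/L^{17}$. Here $B$ ranges over the batches of all phases, and the pairs are ordered. So this sum is at most $L^{-6}$ with probability at least $1-1/L$. Fix such labels.

Let $B=B_j$ be a nonempty batch of phase $u$. Let $i^\star\in B$ maximize $\ell_i$, and put $B'=B\setminus\{i^\star\}$ and $w^\star=w_{i^\star}$. Then
\[
\Big(\sum_{i\in B'}\ell_i\Big)^2\le\sum_{i\in B}\ell_i\sum_{i'\in B\setminus\{i\}}\ell_{i'}\le L^{-6},
\qquad\text{so}\qquad\sum_{i\in B'}\ell_i\le L^{-3}.
\]

\medskip\noindent\emph{Step 3: the set $P$.}
By Parseval's identity, $\rho_u(y)^2=\int_0^1(1-\cos2\pi y\xi)\,\omega(\xi)\,d\xi$ for a function $\omega\ge0$ that does not depend on $y$. Let $Y,Y'$ be independent copies of $X_{B'}$. We have
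\[
1-\E[\cos2\pi(Y-Y')\xi]=1-\prod_{i\in B'}\frac{1+\cos2\pi w_i\xi}2\le\sum_{i\in B'}(1-\cos2\pi w_i\xi).
\]
Integrating against $\omega$ gives $\E[\rho_u(Y-Y')^2]\le L^{-3}$, and hence $\E[\rho_u(Y-Y')]\le1/8$.

The inequality of \citet{McD89} says that a function of independent variables with bounded differences $c_i$ exceeds its mean by $\tau$ with probability at most $\exp(-2\tau^2/\sum_ic_i^2)$. Changing the bit of feature $i$ in $Y$ or in $Y'$ changes $\rho_u(Y-Y')$ by at most $\sqrt{\ell_i}$. Therefore
\[
\Pr[\rho_u(Y-Y')>1/4]\le e^{-L^3/64}.
\]
Fix a value $y_0$ of $Y'$ for which this bound holds conditionally. Let $P$ be the set of values $y$ of $Y$ with $\rho_u(y-y_0)\le1/4$. Then property~(i) holds, and $\rho_u\le1/2$ on $P-P$.

\medskip\noindent\emph{Step 4: property (ii).}
Let $y\in P-P$. We extract a fair coin from many blocks, as in the coupling of \citet{Min73}. Put
\[
\lambda_c(a)=\min\{\kappa_c(a),\kappa_c(a+y)\},\qquad\pi_c=\sum_a\lambda_c(a).
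\]
The total variation distance between two distributions $p,q$ is at most $\|\sqrt p-\sqrt q\|_2$. By Cauchy--Schwarz, the average of $1-\pi_c$ is thus at most $\rho_u(y)\le1/2$.

Since $\frac12\lambda_c(a)+\frac12\lambda_c(a-y)\le\kappa_c(a)$, we can sample from $\kappa_c$ as follows. With probability $\pi_c$, draw from $\lambda_c/\pi_c$ and add $y$ times a fresh fair bit. Otherwise, draw from the normalized remainder of $\kappa_c$. The variable $U_j$ is the sum of the $L^2$ independent block sums and one more independent term. Hence it has the law of $A+yC$, where $G$ is the number of fair bits used, and $C$ has law $\mathrm{Bin}(G,1/2)$ given $(A,G)$.

We have $\E[G]\ge L^2/2$. By Hoeffding's inequality, $G\ge L^2/4$ and $C\ge G/3$ except with negligible probability. For $G\ge3$ and $G/3\le i\le G$,
\[
\frac{\Pr[C=i-1\mid A,G]}{\Pr[C=i\mid A,G]}=\frac{i}{G-i+1}\ge\frac13 .
\]
Summing over the values $i$ with $A+yi\in T$ and averaging over $(A,G)$ gives $\Pr[U_j+y\in T]\ge\frac13\Pr[U_j\in T]-\mathrm{negl}$. As $P-P$ is symmetric, this is property~(ii).
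\end{proof}

\subsection{Lemma~\ref{lem:points}}

Write $\ee(x)=\exp(2\pi\mathrm{i}x)$. For $a\ge L/2$, $x\in\mathbb{R}$ and $|\xi|\le1/2$, Poisson summation gives
\begin{equation}\label{eq:poisson}
\sum_{k\in\Z}\varphi_a(k-x)\,\ee(k\xi)=\sum_{l\in\Z}e^{-2\pi^2a^2(\xi+l)^2}\ee(x(\xi+l))\approx e^{-2\pi^2a^2\xi^2}\ee(x\xi).
\end{equation}
For $a=L$, the terms with $|k-x|>L^2$ have negligible total weight. The case $\xi=0$ then shows that the normalizing constant of $\Round$ is $\approx1$. Hence, for $|\xi|\le1/2$,
\begin{equation}\label{eq:char}
\E[\ee(Y_j\xi)]\approx e^{-2\pi^2L^2\xi^2}\,\E[\ee(X_{B_j}\xi/h)]=e^{-2\pi^2L^2\xi^2}\prod_{i\in B_j}\frac{1+\ee(w_i\xi/h)}2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:points}]
Multiply \eqref{eq:char} over $j$ and apply Fourier inversion on $[-\frac12,\frac12]$. Extending the integral to $\mathbb{R}$ changes it negligibly, so
\begin{equation}\label{eq:density}
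\mu_r^h(k)\approx\E[\varphi_\sigma(k-X/h)].
\end{equation}
Let $a\ge\sigma$ and $b=\sqrt{\sigma^2+a^2}$. Completing the square gives
\[
\varphi_\sigma(k-x)\,\varphi_a(y-k)=\varphi_b(y-x)\,\varphi_{\sigma a/b}(k-c),
\]
where $c$ does not depend on $k$, and $\sigma a/b\ge L/2$. Sum over $k$ using \eqref{eq:poisson} with $\xi=0$, and integrate over $y\ge\theta$. This yields
\begin{equation}\label{eq:smooth}
\sum_{k\in\Z}\varphi_\sigma(k-x)\,\Phi\Big(\frac{k-\theta}a\Big)\approx\Phi\Big(\frac{x-\theta}b\Big).
\end{equation}
Define $G(h)=\E\big[\Phi\big((X-t+\frac12)/(\sqrt2\sigma h)\big)\big]$. Apply \eqref{eq:smooth} with $x=X/h$ and $\theta=\theta_h$, once for $a=\sigma$ and once for $a=\sqrt7\sigma$. Subtracting,
\[
G(h)-G(2h)\approx\sum_{k\in\Z}\psi(k-\theta_h)\,\E[\varphi_\sigma(k-X/h)]\approx\sum_{|k-\theta_h|\le\sigma L}\psi(k-\theta_h)\,\mu_r^h(k).
\]
The last step uses \eqref{eq:density} and the fact that $\psi(u)$ is negligible for $|u|>\sigma L$. Over all scales, the left side sums to $G(2^{-L})-G(2^L)$. Since $\frac12\le|X-t+\frac12|\le W$, we have $G(2^{-L})\approx\Pr[X\ge t]$ and $|G(2^L)-\frac12|\le W/(\sigma2^L)\le\eps/L$. The lemma follows.
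\end{proof}

\subsection{Lemma~\ref{lem:tools}}

\begin{proof}[Proof of part (a)]
Let $b=\lceil\log_2(200m)\rceil$. Give each $i\in B_j$ independent uniform seeds $A_i\in\mathbb{F}_2^b$ and $c_i\in\mathbb{F}_2$. The vectors $(\langle A_i,u\rangle+c_i)_{i\in B_j}$, for $u\in\mathbb{F}_2^b$, are uniform and pairwise independent. Their weighted sums are
\[
\frac12\sum_{i\in B_j}w_i-\frac12\sum_{i\in B_j}(-1)^{c_i}w_i\,(-1)^{\langle A_i,u\rangle}.
\]
After grouping the features by $A_i$, one Walsh--Hadamard transform computes all these sums. Divide each by $h$ and apply $\Round$ independently.
\end{proof}

\begin{proof}[Proof of part (b)]
Apply part~(a) independently to $B_1,\dots,B_{j-1}$ and add the results. This gives $200m$ pairwise independent samples from $\mu_{j-1}$. Mark the integers with empirical frequency at least $1/(2m)$. There are at most $2m$ of them.

The frequency of an integer of probability $q$ has variance at most $q/(200m)$. By Chebyshev's inequality, the integer is marked with probability at least $49/50$ if $q\ge1/m$, and at most $1/50$ if $q<1/(4m)$. Repeat $L^2$ times, and let $H$ consist of the integers marked in more than half of the repetitions. Then $|H|\le4m$. Hoeffding's inequality and a union bound over the $2^{O(L)}$ possible values give \eqref{eq:heavy}.
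\end{proof}

\begin{proof}[Proof of part (c)]
A discrete Fourier transform of any length $p$ takes time $\Ot(p)$ at our precision. By \eqref{eq:char}, it therefore suffices to compute, for all integers $q$ with $|q|\le p/2$ and with negligible error, the product
\[
\Pi=\prod_{i\in B_j}(1-u_i),\qquad\text{where }u_i=\frac{1-\ee(\omega_iq/p)}2\text{ and }\omega_i=w_i/h .
\]

We first compute the power sums
\[
\tau_k=\sum_iu_i^k=2^{-k}\sum_{l=0}^k(-1)^l\binom kl\sum_i\ee(l\omega_iq/p),\qquad1\le k\le4L^2,
\]
to within $2^{-L^4}$. Fix $l$, and write $l\omega_i=n_i+\phi_i$ with $n_i\in\Z$ and $|\phi_i|\le1/2$. Then
\[
\sum_i\ee(l\omega_iq/p)=\sum_{s\ge0}\frac{(2\pi\mathrm{i}q/p)^s}{s!}\sum_i\phi_i^s\,\ee(n_iq/p).
\]
The term of index $s$ has absolute value at most $n(\pi/2)^s/s!$, so $O(L^4)$ terms suffice. After grouping the features by $n_i\bmod p$, each inner sum is obtained for all $q$ by one Fourier transform. The total time is $\Ot(n+p)$.

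Now fix $q$. Since $\operatorname{Re}u_i=|u_i|^2$, we have $|1-u_i|^2=1-|u_i|^2$. With $V=\operatorname{Re}\tau_1=\sum_i|u_i|^2$, this gives $|\Pi|\le e^{-V/2}$. If the computed value of $V$ exceeds $L^2$, output $0$. Otherwise $V\le L^2+1$, and we use the entire function
\[
F(\zeta)=\prod_i(1-\zeta u_i)e^{\zeta u_i}=\sum_{k\ge0}c_k\zeta^k .
\]
It satisfies $\Pi=e^{-\tau_1}F(1)$, where $|e^{-\tau_1}|\le1$. For every complex $v$,
\[
|(1-v)e^v|^2=(1-2\operatorname{Re}v+|v|^2)\,e^{2\operatorname{Re}v}\le e^{|v|^2}.
\]
Thus $|F|\le e^{2V}$ on the circle $|\zeta|=2$, and Cauchy's estimate gives $|c_k|\le e^{2V}2^{-k}$. Hence $F(1)\approx\sum_{k\le4L^2}c_k$.

Finally, $F'/F=-\sum_{l\ge2}\tau_l\zeta^{l-1}$ near $0$, so
\[
c_0=1,\qquad kc_k=-\sum_{l=2}^k\tau_l\,c_{k-l}\quad(k\ge1).
\]
As $|\tau_l|\le n\le2^L$ and $|c_k|\le e^{O(L^2)}$, the $4L^2$ steps of this recurrence amplify errors by at most $2^{O(L^3)}$. Precision $2^{-L^4}$ therefore gives $\Pi$ with negligible error, in time $\Ot(1)$ for each $q$.
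\end{proof}

\end{document}
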